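\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theor]{Definition}
\newtheorem{rem}[theor]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathrm p}
\newcommand{\s}{\mathsf s}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}[2]{|#1\,#2|}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1.}\ }

\title{Denoising distances at the Fisher information limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

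\begin{abstract}
We determine, with the exact constant, how accurately all latent distances can be recovered from a soft random geometric graph on an unknown $d$-dimensional Riemannian manifold. For $n$ vertices and sparsity $\s$, Huang, Jiradilok, and Mossel obtained the error $(\s n)^{-2/(d+5)}$, up to logarithmic factors. We show that for a bounded sampling density and a link function of finite information, the optimal error is
\[
(1+o(1))\sqrt{\frac{8\log n}{\lambda_*\,\s n}},
\]
where $\lambda_*$ is the least Fisher information about the position of a single vertex. A polynomial-time algorithm attains this error without knowing the manifold, the density, or the link function, and no estimator does better even if it knows all three. The algorithm needs no clustering subroutine. It works whenever $\s n/\log n\to\infty$, and this condition is necessary.
\end{abstract}

\maketitle

\section{Introduction}

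A random geometric graph carries a noisy record of the space on which it was drawn. Each vertex has a hidden position on a Riemannian manifold, and two vertices are joined with a probability that decreases with the distance between their positions. The denoising problem asks for all of these distances, given the graph alone.

The first algorithms for this problem \cite{HJM24,HJM25,FMR25} had errors no smaller than the spacing $n^{-1/d}$ of the sample. Huang, Jiradilok, and Mossel \cite{HJM26a} passed this volumetric barrier for $d>5$, with an error of $n^{-2/(d+5)}$ up to logarithms in the dense case. This leaves two questions. How small can the error be? And how much of it is caused by not knowing the manifold and the link function?

We answer both. The optimal error has an explicit first-order asymptotic in terms of Fisher information, and to this order the unknown manifold and link cost nothing. The algorithm uses a vanishing fraction of the vertices to learn the geometry more accurately than the worst vertex can be located. It then locates every vertex by a tournament of pairwise tests.

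\subsection{Formal statements of the main results}

\paragraph{Setting.}
We use the model of \cite{HJM26a}. The triple $(M,\mu,\p)$ is fixed and $n\to\infty$.
\begin{enumerate}
\item $M$ is a closed, connected, smooth Riemannian manifold of dimension $d\ge2$, with geodesic distance $\D xy$.
\item $\mu$ is a probability measure on $M$ with $\mu(B(x,t))\ge c_\mu t^d$ for all $x$ and all $t\le r_\mu$. The positions $X_v$, $v\in[n]$, are independent with law $\mu$.
\item The link function $\p$ is non-increasing and Lipschitz on $[0,\diam M]$, and bi-Lipschitz near $0$.
\item We observe $Z_{uv}=B_{uv}\widetilde Z_{uv}$ for each pair $\{u,v\}$. Given the positions, all these factors are independent, $B_{uv}$ is Bernoulli with parameter $\s=\s_n$, and $\widetilde Z_{uv}$ is uniformly subgaussian with mean $\p(\D{X_u}{X_v})$.
\item The sparsity satisfies
\[
\eps=\eps_n:=\sqrt{\frac{\log n}{\s n}}\longrightarrow0 .
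\]
\end{enumerate}
The \emph{soft random geometric graph} is the case $\widetilde Z_{uv}\in\{0,1\}$. When $\p$ is unknown, distances are determined only up to a dilation, so we measure the error of an estimator by
\[
\Err(\hat d):=\inf_{R>0}\ \max_{v,w}\big|R^{-1}\hat d(v,w)-\D{X_v}{X_w}\big| .
\]

\paragraph{Fisher information.}
Consider the soft random geometric graph. Suppose that $\mu$ has a density and, passing to a subsequence if needed, that $\s_n\to\s_\infty\in[0,1]$. Put $\sigma^2(t):=\p(t)(1-\s_\infty\p(t))$. For a unit vector $e\in T_xM$ define, with $0/0=0$,
\[
I(x,e):=\int_M\frac{\p'(\D xy)^2}{\sigma^2(\D xy)}\,\big\langle\nabla_x\D xy,e\big\rangle^2\,d\mu(y),
\qquad
\lambda_*:=\inf_{x,e}I(x,e)\in(0,\infty].
\]
To first order, $\s nI(x,e)$ is the information that the edges of a vertex at $x$ carry about its displacement in direction $e$, when everything else is known.

\begin{theor}[Sharp distance denoising]\label{thm:main}
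Consider the soft random geometric graph in the setting above, and assume that $\mu$ has a bounded density. Let $\beta_*:=\sqrt{8/\lambda_*}$.
\begin{enumerate}
\item[(i)] There is a polynomial-time algorithm, given only the graph, $\s$, $d$, and a bound on the model parameters, whose output satisfies
\[
\Pr\big(\Err(\hat d)\le\beta\eps_n\big)\to1\qquad\text{for every }\beta>\beta_* .
\]
\item[(ii)] Assume also that
\begin{equation}\label{eq:finite}
\int_0^{\diam M}\frac{\p'(t)^2}{\p(t)(1-\p(t))}\,t^{d-1}\,dt<\infty .
\end{equation}
Then every estimator, even one that knows $(M,\mu,\p)$ and has unlimited time, satisfies
\[
\Pr\big(\Err(\hat d)<\beta\eps_n\big)\to0\qquad\text{for every }\beta<\beta_* .
\]
\end{enumerate}
\end{theor}

Without its last stage, the algorithm also handles singular measures and general weights.

\begin{theor}[General measures and weights]\label{thm:general}
In the setting \textup{(1)--(5)}, for every sequence $\omega_n\to\infty$ there is a polynomial-time algorithm with the same inputs such that $\Err(\hat d)\le\omega_n\eps_n$ with probability $1-n^{-\omega(1)}$.
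\end{theor}

Both upper bounds hold with the dilation $R=1/\diam M$. If $\p$ is known, we can arrange $R=1$. Table~\ref{tab} compares these results with earlier ones.

\begin{table}[ht]
\centering\small\def\arraystretch{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Reference&Error&Unknown $\p$&Polynomial time\\\hline
\cite{HJM25}&$n^{-1/(d+2)}$ for $\s=1$&no&yes\\\hline
\cite{FMR25}&$n^{-\Theta(1/d)}$ for $\s=1$&yes&yes\\\hline
\cite{HJM26a}&$(\s n)^{-2/(d+5)}$&yes&given clusters\\\hline
\cite{HJM26b}&$(\s n)^{-1/(d+2)}$&no&no\\\hline
Theorem~\ref{thm:main}&$(\beta_*+o(1))\sqrt{\log n/(\s n)}$&yes&yes\\\hline
\end{tabular}
\medskip
\caption{Uniform errors. Logarithmic factors are omitted in the first four rows.}\label{tab}
\end{table}

\begin{rem}[Comparison of hypotheses]
Theorem~1.1 of \cite{HJM26a} assumes a cluster generating algorithm and $\s n\ge(\log n)^{\log\log n}$. We need neither. We state the Lipschitz bound on $\p$ globally, which is how it is used in the proof of \cite[Lemma~4.1]{HJM26a}. The bounded density is an additional assumption, made only for the exact constant. Our running time is $n^{C(d)}$, which is larger than the $O(n^3)$ that \cite{HJM26a} spends after clustering.
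\end{rem}

\begin{rem}[Worst-case lower bounds]
Our statements concern each fixed model. How large $n$ must be depends on the model, in particular on finitely many derivatives of the metric. There is therefore no conflict with the lower bound $n^{-O(1/d)}$ of \cite{HJM25}, which is a worst-case bound over a class of manifolds. We claim no uniformity under curvature bounds alone.
\end{rem}

\begin{rem}[Examples]
On a round sphere with the uniform measure, $\lambda_*=\frac1d\E[(\p'^2/\sigma^2)(\D{X_1}{X_2})]$. If $\p(t)=(1-t/t_0)_+$ with $t_0$ below the injectivity radius, then $\lambda_*=\infty$ on any manifold, and Theorem~\ref{thm:main}(i) gives the error $o(\eps_n)$. Distances with Gaussian noise are treated in Remark~\ref{rem:gauss}.
\end{rem}

\subsubsection{Application to the sparsity threshold}

\begin{cor}
Let $(M,\mu,\p)$ be as in Theorem~\ref{thm:main}\textup{(ii)}. If $\s n/\log n\to\infty$, then $\Err(\hat d)\to0$ in probability for a polynomial-time estimator. If $\s n=O(\log n)$, then no estimator has this property.
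\end{cor}

\begin{proof}
The first claim follows from Theorem~\ref{thm:general}. For the second, suppose that $\Err(\hat d)\le\zeta_n\to0$ with probability tending to one. Choose $\omega_n\to\infty$ so slowly that $\omega_n\zeta_n^2\to0$ and $\s':=\omega_n\log n/n\to0$. A graph of sparsity $\s'$ can be thinned to one of sparsity $\s$. Applying $\hat d$ to the thinned graph contradicts Theorem~\ref{thm:main}(ii).
\end{proof}

\subsection{Related work}
Fefferman, Ivanov, Lassas, and Narayanan \cite{FILN19} studied reconstruction from noisy intrinsic distances. The graph problem was posed in \cite{HJM24,HJM25}, and Fefferman, Marty, and Ren \cite{FMR25} treated general noise and unknown links. The closest work is \cite{HJM26a}. Its sequel \cite{HJM26b} considers general metric measure spaces, where $(\log n/(\s n))^{1/(d+2)}$ is the sharp order. We take three ideas from these papers. Cluster averages serve as coordinates in \cite{HJM25,HJM26a}. Our slabs are curved versions of the orthogonal rings of \cite{HJM26a}. Our ruler is a variant of the dyadic calibration of \cite{FMR25}, arranged to avoid a logarithmic loss.

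When the latent geometry is known, see \cite{ADC19} for spheres, and \cite{XX19,YL23} for efficient estimation and uniform minimax rates in random dot product graphs. Exact constants for uniform loss \cite{KN99} and adaptation to an unknown shape \cite{Sto75} are classical themes in statistics. The scheme of a preliminary estimate followed by tests at each vertex, with a lower bound from ambiguous vertices, comes from exact recovery in block models \cite{ABH16,AS15}. We also use singular value thresholding \cite{Cha15}, neighborhood smoothing \cite{ZLZ17}, jittered sampling \cite{BC87}, and estimation by pairwise tests in the manner of Le Cam and Birg\'e \cite{Bir83}.

\subsection{Proof overview}\leavevmode

\step{Where the constant comes from}
Suppose that only one position is unknown. The best test between two locations at distance $\delta$ in direction $e$ errs with probability about $\exp(-\s nI(x,e)\delta^2/8)$. Among $n$ vertices, some are therefore ambiguous up to $\delta=\beta_*\eps$, and none beyond. Two ambiguous vertices leave an interval of length $2\delta$ for their distance, and its midpoint has error $\delta$. To attain this error we must first learn the metric and the link to accuracy $o(\eps)$.

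\step{Smooth coordinates from a rough link}
A weighted average of the edges from $v$ to a cluster estimates $\sum_uw_u\p(\D{X_v}{X_u})$. This function of $X_v$ is only Lipschitz, which is too rough for interpolation. It would be smooth if $\sum_uw_u\delta_{X_u}$ were a smooth measure. Given approximate smooth coordinates, we choose weights that imitate such a measure, and obtain new smooth coordinates with half the error. We then iterate.

\step{Curved slabs}
In smooth coordinates, the level sets of the distance on $M\times M$ are locally almost polynomial graphs. We find them by searching for a thin slab along which the edge density is constant. This gives $\p(\D xy)$ on a grid much finer than the sample, and the ruler converts these values into distances.

\subsection*{Organization of the paper}
Sections~\ref{sec:model} and~\ref{sec:tools} contain conventions and geometric tools. Sections~\ref{sec:coarse}--\ref{sec:calib} learn the geometry. Section~\ref{sec:all} proves the upper bounds, and Section~\ref{sec:lower} the lower bound. The geometric proofs are in the appendix.

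\section{Model, assumptions, and basic events}\label{sec:model}

\subsection{Setup}
Dilating $M$ and reparametrizing $\p$ preserves the law of the graph, and multiplies $\Err$ and $\beta_*$ by the same factor. We therefore assume $\diam M=1$. The bound given to the algorithm is a number $A\ge1$ such that, in this normalization:
\begin{itemize}
\item the sectional curvatures, $\p$, and $\p'$ are at most $A$ in absolute value;
\item the injectivity radius is at least $1/A$, and $-\p'\ge1/A$ almost everywhere on $[0,1/A]$.
\end{itemize}
Fix $r\le1/(20A)$, sufficiently small in terms of $d$ and $A$. Constants $c,C$ may depend on the model but not on $n$, and $n$ is always large. We write \emph{w.o.p.} for ``with probability $1-n^{-\omega(1)}$''. Polynomially many such events may be intersected.

Let $\theta=\theta_n\to0$ satisfy $\theta^{100}\ge\max\{\eps,1/\log n\}$. The working accuracy is
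\[
\eta:=\theta^3\eps\ \text{ for Theorem~\ref{thm:main}},\qquad
\eta:=\eps/\theta\ \text{ for Theorem~\ref{thm:general}}.
\]
Set
\[
m:=\lfloor\theta n\rfloor,\qquad \Lambda:=\theta^{3/2}\s n\eta^2,\qquad H:=n^{-1/(10d^2)},\qquad k:=20d^2 .
\]
Then $n^{-1/2}\le\eta=o(\theta)$, $H^k=n^{-2}$, and $\sqrt{\log n}\le\Lambda\le\theta^{-1/2}\log n$. In both cases,
\begin{equation}\label{eq:cases}
\text{$\mu$ has a bounded density}\qquad\text{or}\qquad e^{-\Lambda}=n^{-\omega(1)} .
\end{equation}

The algorithm uses up blocks of vertices one after another. The \emph{history} consists of the positions of the used vertices, the edges among them, and the algorithm's past random choices. Other vertices are \emph{fresh}. We always condition on a history on which the earlier stages succeeded.

\subsection{Basic concentration}
Put $Y_{uv}:=Z_{uv}/\s$ and $P_{uv}:=\p(\D{X_u}{X_v})$. Given the positions, $\E|Y_{uv}-P_{uv}|^q\le q!\,(C/\s)^{q-1}$ for integers $q\ge2$. For fixed weights on pairs with $\sum|a_{uv}|\le C$ and $|a_{uv}|\le a$, Bernstein's inequality gives
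\begin{equation}\label{eq:bern}
\Pr\Big(\Big|\sum a_{uv}(Y_{uv}-P_{uv})\Big|>t\Big)\le2\exp\big(-c\,\s\min\{t,t^2\}/a\big).
\end{equation}
We also use its matrix form \cite[Theorem~6.2]{Tro12}. If $\Xi_j$ are independent centered symmetric $N\times N$ matrices with $\E\,\Xi_j^q\preceq\frac{q!}2b^{q-2}V_j$ for all $q\ge2$, then
\begin{equation}\label{eq:mbern}
\Pr\Big(\lambda_{\max}\Big(\sum\Xi_j\Big)\ge t\Big)\le N\exp\Big(-\frac{t^2/2}{\|\sum V_j\|+bt}\Big).
\end{equation}

\section{Geometric tools}\label{sec:tools}

The following four lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[Shells]\label{lem:shell}
For $x\in M$ and measurable $T\subseteq[0,1]$, we have $\vol\{y:\D xy\in T\}\le C\int_Tt^{d-1}dt$. For $t\in[\theta,1-\theta]$, the set of pairs with $\big|\D xy-t\big|\le\eta$ has volume at least $c\theta^{2d}\eta$ in $M\times M$.
\end{lemma}

Let $\mathcal P$ be the set of polynomials of degree less than $k$, in fewer than $2d$ variables, with coefficients in $n^{-2}\mathbb Z\cap[-\log n,\log n]$. Its size is polynomial in $n$. We write $\xi_{-i}$ for the vector $\xi$ without its $i$th coordinate.

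\begin{lemma}[Level sets]\label{lem:level}
Let $D$ be a function on the ball of radius $1/B$ about $\zeta\in\R^l$, $l\le2d$, with $\|D\|_{C^k}\le B$ and $|\nabla D|\ge1/B$. For $n\ge n_0(B,d)$ the following hold.
\begin{enumerate}
\item[(i)] For each $t$ there are an index $i$, a sign, and $q\in\mathcal P$ such that, for $|\xi|_\infty\le H$,
\[
\pm\xi_i\le q(\xi_{-i})\ \Longrightarrow\ D(\zeta+\xi)\le t\ \Longrightarrow\ \pm\xi_i\le q(\xi_{-i})+1/n .
\]
\item[(ii)] There are $i$ and $q\in\mathcal P$ with $q(0)=0$ such that $|D(\zeta+\xi)-D(\zeta)|\le1/n$ whenever $|\xi_{-i}|_\infty\le H$ and $\xi_i=q(\xi_{-i})$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Ruler]\label{lem:ruler}
Let $\mathcal N$ be a finite $\delta$-dense family of points of $M$, where $1/n\le\delta\le c$. Suppose $|F(x,y)-g(\D xy)|\le\delta$ on $\mathcal N^2$, where $g$ is non-decreasing and has slopes in $[1/A,A]$ on $[0,r]$. From $F$, $A$, and $r$ one can compute all distances within $\mathcal N$ up to error $C\delta$, in time polynomial in $n$ and $|\mathcal N|$.
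\end{lemma}

For $\gamma>0$, define $I_\gamma$ like $I$, with $\sigma^2+\gamma$ in place of $\sigma^2$.

\begin{lemma}[Information]\label{lem:info}
Suppose $\mu$ has a bounded density. Then $I_\gamma$ is continuous, and for $x'=\exp_x(\delta e)$,
\[
\frac1{\delta^2}\int\frac{(\p(\D{x'}y)-\p(\D xy))^2}{\sigma^2(\D xy)+\gamma}\,d\mu(y)\longrightarrow I_\gamma(x,e)\qquad(\delta\to0)
\]
uniformly in $(x,e)$. Moreover, $\min I_\gamma\uparrow\lambda_*$ as $\gamma\downarrow0$, and the infimum $\lambda_*$ is positive and attained.
\end{lemma}

\section{Coarse distance estimation}\label{sec:coarse}

\begin{prop}\label{prop:coarse}
Using $4m$ vertices, one can compute a set $\mathbf L$ of landmarks, clusters $\mathcal B_w$ of size $\lceil\theta m\rceil$ for $w\in\mathbf L$, and a symmetric function $d_0$ on $\mathbf L^2$, such that w.o.p.\ the following hold. Here $N_w(v):=|\mathcal B_w|^{-1}\sum_{u\in\mathcal B_w}Y_{uv}$, and all $o(1)$ terms are uniform.
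\begin{enumerate}
\item[(i)] The positions of the landmarks are $o(1)$-dense in $M$. For $w,w'\in\mathbf L$,
\[
N_w(w')=\p(\D{X_w}{X_{w'}})+o(1),\qquad d_0(w,w')=\D{X_w}{X_{w'}}+o(1).
\]
\item[(ii)] For a fresh vertex $v$, conditionally on any value of $X_v$, w.o.p.\ $N_w(v)=\p(\D{X_w}{X_v})+o(1)$ for all $w$, and the landmark $\pi(v)$ maximizing $N_w(v)$ has $\D{X_v}{X_{\pi(v)}}=o(1)$.
\end{enumerate}
\end{prop}

\begin{proof}
Take blocks $\mathbf U_1,\mathbf U_2,\mathbf U_3,\mathbf L$ of size $m$.

\step{1. Test vectors}
Regard $Y$ and $P$ as matrices on $\mathbf U_1\times\mathbf U_2$. Apply \eqref{eq:mbern} to the symmetric dilations of the single entries of $Y-P$, with $b=C/\s$ and $\|\sum V_j\|\le Cm/\s$. Since $\s n\theta^4\gg\log n$, we get $\|Y-P\|_{\rm op}\le\theta m$ w.o.p.

Let $Y_l,P_l$ be best approximations of rank $l=\lceil1/\theta\rceil$. Uniform continuity of the kernel gives $\|P-P_l\|_F=o(m)$. Expanding $\|Y-Y_l\|_F^2\le\|Y-P_l\|_F^2$ gives
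\[
\|Y_l-P\|_F^2\le\|P_l-P\|_F^2+2\sqrt{2l}\,\theta m\,\|Y_l-P_l\|_F ,
\]
so $\|Y_l-P\|_F=o(m)$. This remains true for the matrix $\widehat P$ obtained by clipping the entries of $Y_l$ to $[-A,A]$.

\step{2. Clusters}
For $v\in\mathbf U_3\cup\mathbf L$ and $u'\in\mathbf U_2$, let $G_v(u'):=m^{-1}\sum_{u\in\mathbf U_1}Y_{vu}\widehat P_{uu'}$. Put
\[
\Gamma(x,y):=\int\p(\D xz)\p(\D yz)\,d\mu(z),\qquad \Delta(x,x'):=\|\Gamma(x,\cdot)-\Gamma(x',\cdot)\|_{L^2(\mu)} .
\]
Replace $Y_{vu}$ by $P_{vu}$ using \eqref{eq:bern}, then $\widehat P$ by $P$ using Step~1, and then sums by integrals using Hoeffding's inequality. This shows that w.o.p.
\[
m^{-1/2}\|G_v-G_{v'}\|_2=\Delta(X_v,X_{v'})+o(1)\qquad\text{for all }v,v'.
\]

The continuous function $\Delta$ vanishes only on the diagonal. Indeed, $\mu$ has full support, so $\Delta(x,x')=0$ forces $\Gamma(x,\cdot)\equiv\Gamma(x',\cdot)$. Evaluating at $x$ and $x'$ gives $\int(\p(\D xz)-\p(\D{x'}z))^2d\mu(z)=0$. Hence $\p(0)=\p(\D x{x'})$, and $x=x'$.

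Let $\mathcal B_w$ consist of the $\lceil\theta m\rceil$ vertices $v\in\mathbf U_3$ with $G_v$ nearest to $G_w$. W.o.p.\ at least that many vertices of $\mathbf U_3$ lie within $C\theta^{1/d}$ of $X_w$. So $\Delta(X_v,X_w)=o(1)$ on $\mathcal B_w$, and by compactness $\D{X_v}{X_w}=o(1)$.

\step{3. Conclusion}
The edges in $N_w(v)$, for $v$ fresh or in $\mathbf L$, played no part in the choice of $\mathcal B_w$. The estimates for $N_w$ thus follow from \eqref{eq:bern} with $t=\theta$. They give $\p(\D{X_v}{X_{\pi(v)}})\ge\p(0)-o(1)$, which proves (ii). Finally, Lemma~\ref{lem:ruler} with $F(w,w')=-N_w(w')$ gives $d_0$, which we symmetrize.
\end{proof}

\section{Chart extraction}\label{sec:charts}

For a landmark $z$ let $O_z:=B(X_z,r^2)$. On $O_z$ we use normal coordinates, for an orthonormal basis specified below.

\begin{defi}[Admissible chart]
A smooth map $\Psi:O_z\to\R^d$ with $\Psi(X_z)=0$ is \emph{admissible} if its Jacobian matrix at each point is within $1/(2A)$, in operator norm, of a diagonal matrix with entries in $[1/A,A]$.
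\end{defi}

These matrices form a convex set, and their singular values lie in $[1/(2A),2A]$. So admissible charts are uniformly bi-Lipschitz diffeomorphisms onto their images. Hence there are $r_1,r_2\le r^3$, depending only on $d$ and $A$, such that the cube $Q:=[-r_1,r_1]^d$ satisfies
\begin{equation}\label{eq:cube}
2Q\subseteq\Psi(B(X_z,r^2/4)),\qquad\Psi(B(X_z,2r_2))\subseteq\tfrac14Q
\end{equation}
for every admissible $\Psi$.

Choose a maximal $r_2$-separated set of landmarks for $d_0$, and call its elements \emph{centers}. There are at most $C$ of them, and their positions are $(r_2+o(1))$-dense. For each center $z$ choose centers $z_1,\dots,z_d$ with
\[
|d_0(z,z_i)-r|\le r^2,\qquad|d_0(z_i,z_{i'})-\sqrt2\,r|\le r^2\quad(i\ne i').
\]
By triangle comparison such centers exist, and the directions from $X_z$ to them are orthogonal up to $O(r)$. The Hessian of the distance is $O(1/r)$ on $O_z\times O_{z_i}$. So the basis $e_1,\dots,e_d$ at $X_z$ can be chosen such that
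\begin{equation}\label{eq:frame}
\D xy\in[r/2,2r],\qquad-\partial_x\D xy=e_i+O(r)\qquad(x\in O_z,\ y\in O_{z_i}),
\end{equation}
with a constant depending only on $d$ and $A$.

\begin{defi}[Reader]
A \emph{reader of accuracy $\delta$} is a rule that computes a vector $\widehat\Psi_z(v)\in\R^d$ for each center $z$ from the edges between a fresh vertex $v$ and the used vertices. We require that there be admissible charts $\Psi_z$, determined by the history, with
\begin{equation}\label{eq:reader}
\Pr\big(|\widehat\Psi_z(v)-\Psi_z(x)|_\infty>t\delta\ \big|\ X_v=x\big)\le e^{-\Lambda t}\qquad(x\in O_z,\ t\ge1).
\end{equation}
The algorithm knows the rule but not the charts.
\end{defi}

The goal of this section is the following.

\begin{prop}\label{prop:reader}
Using at most $2m$ further vertices, one can construct a reader of accuracy $\eta$ whose charts satisfy $\|\Psi_z\|_{C^k}\le C$. The failure probability is at most $n^{-\omega(1)}+Ce^{-\Lambda}\log n$.
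\end{prop}

\subsection{Labels and weights}
Fix a center $z$ and a reader of accuracy $\delta\in[\eta,r_1]$. Call a fresh vertex $v$ \emph{eligible} if $d_0(\pi(v),z)\le r^2/2$. Let $b_v$ be the sum of $\widehat\Psi_z(v)$ and an independent uniform vector in $[-2\delta,2\delta]^d$. If $v$ is eligible and $b_v\in Q$, we call $b_v$ its \emph{$z$-label}; otherwise $v$ has no $z$-label. For labelled $v$ put
\[
\delta_v:=\D{X_v}{\Psi_z^{-1}(b_v)} .
\]
The pairs (position, label) of fresh vertices are i.i.d. In particular, the positions remain independent given the labels.

\begin{lemma}[Labels]\label{lem:label}
The label has density at least $c$ on $Q$, and $\E[\delta_v^2\mid b_v=b,\ v\text{ labelled}]\le C\delta^2$ for $b\in Q$. W.o.p.\ every labelled vertex has $X_v\in O_z$ and $\delta_v\le\delta\log n$. The constants do not depend on the reader.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:coarse}, w.o.p.\ $v$ is eligible if $X_v\in B(X_z,r^2/4)$, and is not eligible if $X_v\notin O_z$. For $X_v\in O_z$ we have $\delta_v\le C|\Psi_z(X_v)-b_v|_\infty$. The w.o.p.\ claim now follows from \eqref{eq:reader} with $t=c\log n$.

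For $b\in Q$, let $E_b$ be the event that $v$ is eligible and $|\widehat\Psi_z(v)-b|_\infty\le2\delta$. The density of the label at $b$ is $(4\delta)^{-d}\Pr(E_b)$, and the law of $X_v$ given this label is its law given $E_b$. The set $\{|\Psi_z-b|_\infty\le\delta\}$ contains a ball of radius $c\delta$ and lies in $B(X_z,r^2/4)$. Hence $\Pr(E_b)\ge c\delta^d$.

If $j\delta<|\Psi_z(X_v)-b|_\infty\le(j+1)\delta$ with $j\ge3$, then $E_b$ has conditional probability at most $e^{-\Lambda(j-2)}$. Therefore
\[
\E\big[\D{X_v}{\Psi_z^{-1}(b)}^2;E_b\big]\le C\delta^2\Pr(E_b)+C\delta^2\sum_{j\ge3}j^2e^{-\Lambda(j-2)}\mu\{|\Psi_z-b|_\infty\le(j+1)\delta\}+n^{-\omega(1)} .
\]
In either case of \eqref{eq:cases} the sum is at most $C\delta^d$. Divide by $\Pr(E_b)$.
\end{proof}

Fix a smooth probability density $\varphi$ supported in $Q$.

\begin{lemma}[Weights]\label{lem:quad}
From the $z$-labels of $m'\ge n/\log^3n$ fresh vertices one can w.o.p.\ compute weights $0\le w_u\le C/m'$ on the labelled vertices with the following property. If $D$ is a function on $2Q$ with $\|D\|_{C^k}\le B$ and $|\nabla D|\ge1/B$, and $n\ge n_0(B)$, then
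\begin{equation}\label{eq:quad}
\Big|\sum_uw_u\one\{D(b_u)\le t\}-\int_{\{D\le t\}}\varphi\Big|\le n^{-1/2}\qquad\text{for all }t.
\end{equation}
In particular $|\sum_uw_u-1|\le n^{-1/2}$.
\end{lemma}

\begin{proof}
Divide $Q$ into equal cubical cells of side between $H/2$ and $H$. A \emph{test set} is the part of a cell, with center $\zeta$, where $\pm(b-\zeta)_i\le q((b-\zeta)_{-i})+a$. Here $q\in\mathcal P$ and $a\in\{0,1/n\}$. We minimize $\max_uw_u$ over nonnegative weights subject to
\begin{equation}\label{eq:lp}
\Big|\sum_uw_u\one_T(b_u)-\int_T\varphi\Big|\le n^{-\frac12-\frac1{4d}}\qquad\text{for every test set }T.
\end{equation}
This is a linear program of polynomial size. In each cell, Lemma~\ref{lem:level}(i) places $\{D\le t\}$ between two test sets whose volumes differ by at most $1/n$. There are at most $Cn^{1/(10d)}$ cells, so \eqref{eq:lp} implies \eqref{eq:quad}.

It remains to exhibit feasible weights of size at most $C/m'$. By Lemma~\ref{lem:label}, the label law is a mixture in which the uniform law on $Q$ has a weight $c$. Divide $Q$ into small cubes of side $h\asymp(\log^2n/m')^{1/d}$. W.o.p.\ each receives at least $K\asymp m'h^d$ labels from the uniform component. Keep the first $K$ in each cube, and give them the weights $w_u=\varphi(b_u)h^d/K\le C/m'$. The kept labels are independent and uniform in their cubes, so the sum in \eqref{eq:lp} has mean $\int_T\varphi$.

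The contribution of a small cube ranges over an interval of length $Ch^d$ if the cube meets $\partial T$, and of length $Ch^{d+1}$ otherwise. At most $Ch^{1-d}\log n$ cubes meet $\partial T$. The squared lengths thus sum to at most $Ch^{d+1}\log n$. By Hoeffding's inequality, the deviation is w.o.p.\ at most $h^{(d+1)/2}\log^2n=n^{-\frac12-\frac1{2d}+o(1)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reader}}
Let $\tau>0$ be a small constant. On $[r/2,2r]$ write $\p=\p_0+\p_1$, where $\p_0$ is a mollification of $\p$ with
\[
-\p_0'\in[1/A,A],\qquad\|\p_1\|_\infty+\|\p_1'\|_{L^1}\le\tau .
\]
This decomposition is used only in the analysis. In this proof $C$ does not depend on $\tau$, while $C_\tau$ may.

\step{1. The iteration}
Choose $J\le\log n$ with $2^J\eta\in(r_1/2,r_1]$, and put $\eta_j:=2^{J-j}\eta$. We build readers of accuracy $\eta_0,\dots,\eta_J$. The first is
\[
\widehat\Psi_{z,i}(v):=N_{z_i}(v)-N_{z_i}(z),\qquad\Psi_{z,i}(x):=\p_0(\D x{X_{z_i}})-\p_0(\D{X_z}{X_{z_i}}).
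\]
These charts are admissible by \eqref{eq:frame}, and their $C^k$ norms are at most $C_\tau$. The bias is at most $2\tau+o(1)\le\eta_0/2$. Thus \eqref{eq:reader} follows from \eqref{eq:bern}, because $\s\theta m\gg\Lambda$.

Given the reader $(\widehat\Psi,\Psi)$ of accuracy $\eta_j$, take $m_j:=\lfloor m/(J-j)^2\rfloor$ fresh vertices. Note that $\sum_{j<J}m_j\le2m$. For each center, label these vertices and compute their weights. Fix $z$ and $i$, and let $b_u,\delta_u,w_u$ refer to the center $z_i$. The next reader is
\[
\widehat\Psi^+_{z,i}(v):=\sum_uw_u(Y_{vu}-Y_{zu}).
\]
For $x\in O_z$ put $D_x(b):=\D x{\Psi_{z_i}^{-1}(b)}$. The next chart is $\Psi^+_{z,i}(x):=S(x)-S(X_z)$, where
\[
S:=S_0+S_1,\qquad S_0(x):=\sum_uw_u\p_0(\D x{X_u}),\qquad S_1(x):=\int\p_1(D_x(b))\varphi(b)\,db .
\]
We work on the events of Lemmas~\ref{lem:label} and~\ref{lem:quad}.

\step{2. The charts stay smooth}
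We have $S_1(x)=\int\p_1(\D xy)f(y)\,d\vol(y)$, where $f$ is the product of $\varphi\circ\Psi_{z_i}$ and the Jacobian of $\Psi_{z_i}$. Differentiate once under the integral, and then use polar coordinates about $x$ in a smooth orthonormal frame. This gives
\[
\partial_xS_1(x)=\int_{r/2}^{2r}\p_1'(t)\,F(x,t)\,dt,\qquad F(x,t):=\int_{\partial B(x,t)}f(y)\,\partial_x\D xy\,dy .
\]
These spheres depend smoothly on $x$, so $\|F(\cdot,t)\|_{C^{l-1}}\le C\|f\|_{C^{l-1}}$. Hence
\begin{equation}\label{eq:gain}
\|S_1\|_{C^l}\le C\tau\|f\|_{C^{l-1}}\qquad(1\le l\le k).
\end{equation}
Admissibility gives $\|f\|_\infty\le C$. By \eqref{eq:frame} and \eqref{eq:gain},
\[
\partial_xS=\sum_uw_u|\p_0'(\D x{X_u})|\,(e_i+O(r))+O(\tau).
\]
So $\Psi_z^+$ is admissible, since $r$ and $\tau$ are small.

Let $a_l$ and $a_l^+$ be the largest $C^l$ norms of the old and the new charts. Let $2\le l\le k$. In a derivative of $f$ of order $l-1$, each term that contains an $l$th derivative of $\Psi_{z_i}$ contains just one, and its other factors are bounded by admissibility. Thus $\|f\|_{C^{l-1}}\le Ca_l+C(1+a_{l-1})^{l+d}$. For small $\tau$, \eqref{eq:gain} gives
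\[
a_l^+\le C_\tau+\tfrac12a_l+C(1+a_{l-1})^{l+d}.
\]
Since $a_1\le C$ in every round, induction on $l$ bounds $a_k$ by a constant independent of $j$ and $n$. In particular, \eqref{eq:quad} applies to every $D_x$ in every round.

\step{3. The bias contracts}
We claim that w.o.p.
\begin{equation}\label{eq:bias}
\Big|\sum_uw_u\p(\D x{X_u})-S(x)\Big|\le\eta_{j+1}/8\qquad\text{for all }x\in O_z .
\end{equation}
The left side equals $|\sum_uw_u\p_1(\D x{X_u})-S_1(x)|$. Integrating \eqref{eq:quad} against $\p_1'(t)$ gives
\[
\Big|\sum_uw_u\p_1(D_x(b_u))-S_1(x)\Big|\le\tau n^{-1/2}\le\tau\eta_j .
\]
Let $\bar\delta_u:=\min\{\delta_u,\eta_j\log n\}$, which w.o.p.\ equals $\delta_u$. Then
\[
|\p_1(\D x{X_u})-\p_1(D_x(b_u))|\le g_u(x):=\int_{r/2}^{2r}|\p_1'(t)|\,\one\{|t-D_x(b_u)|\le\bar\delta_u\}\,dt .
\]
By \eqref{eq:quad}, the bound $\|f\|_\infty\le C$, and Lemma~\ref{lem:shell}, the vertices with $|D_x(b_u)-t|\le a$ have total weight at most $Ca$ whenever $a\ge\eta_j$. Condition on the labels. Lemma~\ref{lem:label}, Chebyshev's inequality, and a sum over dyadic $a$ give
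\[
\E\sum_uw_ug_u(x)\le\int|\p_1'(t)|\sum_uw_u\min\Big\{1,\frac{C\eta_j^2}{|t-D_x(b_u)|^2}\Big\}\,dt\le C\tau\eta_j .
\]
The terms $w_ug_u(x)$ are independent and at most $C\eta_j\log n/m_j$. By Hoeffding's inequality, their sum is w.o.p.\ within $o(\eta_j)$ of its mean. The sum is $C$-Lipschitz in $x$, so a $1/n$-net makes this uniform. The left side of \eqref{eq:bias} is therefore at most $(C\tau+o(1))\eta_j$. This proves the claim for small $\tau$.

\step{4. The noise}
The edges $Y_{vu}$ and $Y_{zu}$ were not used to compute the weights. Also $m_j\eta_{j+1}^2\ge cm\eta^2$. By \eqref{eq:bern}, for $t\ge1$,
\[
\Pr\Big(\Big|\sum_uw_u(Y_{vu}-P_{vu})\Big|>t\eta_{j+1}/4\Big)\le2\exp(-c\theta^{-1/2}\Lambda t)\le e^{-\Lambda t}/d .
\]
The same bound holds with $z$ in place of $v$. Outside an event of total probability $Ce^{-\Lambda}\log n$, the noise of every center is thus at most $\eta_{j+1}/4$ in every round. Together with \eqref{eq:bias} at $x$ and at $X_z$, this gives \eqref{eq:reader} with accuracy $\eta_{j+1}$. \qed

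\section{Distance calibration}\label{sec:calib}

Fix the reader of Proposition~\ref{prop:reader}. A \emph{grid point} is a pair $(z,a)$, where $z$ is a center and $a\in\eta\mathbb Z^d\cap\frac12Q$. In the analysis we identify it with $\Psi_z^{-1}(a)\in M$. By \eqref{eq:cube}, the family $\mathcal N$ of grid points is $C\eta$-dense. A ball of radius $t\ge\eta$ contains at most $C(t/\eta)^d$ of them.

\begin{prop}\label{prop:calib}
Using $4m$ further vertices, one can compute functions $d_1$ and $\hat\p$ such that w.o.p.
\[
\big|d_1(x,y)-\D xy\big|\le C\eta\quad(x,y\in\mathcal N),\qquad|\hat\p(t)-\p(t)|\le C\eta/\theta
\]
for every value $t\in[\theta,1-\theta]$ taken by $d_1$.
\end{prop}

Take two fresh blocks $\mathbf W,\mathbf W'$ of size $m$ and two centers $z,z'$. Give $z$-labels to $\mathbf W$ and $z'$-labels to $\mathbf W'$, and put $D(b,b'):=\D{\Psi_z^{-1}(b)}{\Psi_{z'}^{-1}(b')}$. For $S\subseteq Q\times Q$, let $\Av(S)$ be the average of $Y_{uv}$ over the pairs in $\mathbf W\times\mathbf W'$ with $(b_u,b_v)\in S$.

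\begin{lemma}[Averages]\label{lem:av}
If $S$ is determined by the history and has volume at least $\eta n^{-1/8}$, then w.o.p.
\[
\inf_S\p(D)-C\eta\le\Av(S)\le\sup_S\p(D)+C\eta .
\]
\end{lemma}

\begin{proof}
Split $\mathbf W\times\mathbf W'$ into $m$ perfect matchings. By Lemma~\ref{lem:label} and Chernoff's bound, w.o.p.\ each matching has at least $n^{1/3}$ pairs with labels in $S$. So there are at least $mn^{1/3}$ such pairs, and each vertex lies in at most a fraction $n^{-1/3}$ of them.

Condition on the labels. We have $|P_{uv}-\p(D(b_u,b_v))|\le A(\delta_u+\delta_v)$. The $\delta_u$ are independent, have means at most $C\eta$, and may be truncated at $\eta\log n$. By Hoeffding's inequality, the average of $\delta_u+\delta_v$ over the pairs is w.o.p.\ at most $C\eta$. Finally $\s m\eta^2\ge1$, so by \eqref{eq:bern} the average of $Y_{uv}-P_{uv}$ is w.o.p.\ at most $\eta$ in absolute value.
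\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:calib}]\leavevmode

\step{1. Curved slabs}
Let $x=(z,a)$ and $y=(z',a')$ be grid points with $r/2\le d_0(z,z')\le5r$, and put $\zeta:=(a,a')$. On $2Q\times2Q$ we have $D\in[r/4,6r]$, $\|D\|_{C^k}\le C$, and $|\nabla D|\ge c$.

Divide $[0,H]^{2d-1}$ into equal cubes $T$ of side $H/\lceil\log n\rceil$, and let $T_0$ be the one containing $0$. For an index $i$ and $q\in\mathcal P$ with $q(0)=0$, put
\[
S_T:=\{\zeta+\xi:\ \xi_{-i}\in T,\ |\xi_i-q(\xi_{-i})|\le\eta\}.
\]
Since $H^{2d}\ge n^{-1/10}$, Lemma~\ref{lem:av} applies to all these sets at once. Choose $(i,q)$ to minimize the spread $\max_T\Av(S_T)-\min_T\Av(S_T)$, and set $\widehat K(x,y):=\Av(S_{T_0})$. By Lemma~\ref{lem:level}(ii), the minimal spread is at most $C\eta$.

The restriction of $D$ to the chosen graph has $C^k$ norm at most $C\log^kn$. By Taylor's theorem there is a polynomial $G$ of degree less than $k$, with $G(0)=0$, such that
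\[
D(\zeta+\xi)=\D xy+G(\xi_{-i})+O(\eta)\qquad\text{on every }S_T .
\]
Let $\nu$ be the maximum of $|G|$ on $[0,H]^{2d-1}$. By equivalence of norms on polynomials, $G$ varies by at most $C\nu/\log n$ on each $T$. Thus $\Av(S_{T_0})=\p(\D xy)+O(\eta+\nu/\log n)$. On a cube $T$ where the maximum is attained, $\Av(S_T)$ differs from $\p(\D xy)$ by at least $\nu/(2A)-C\eta$. The bound on the spread forces $\nu\le C\eta$. Hence
\begin{equation}\label{eq:K}
\widehat K(x,y)=\p(\D xy)+O(\eta).
\end{equation}

\step{2. Distances}
For $l\in\{1,2,4\}$, choose landmarks $w,w'$ with $d_0(w,w')$ nearest to $lr$, and let $\alpha_l:=-N_w(w')$. Then $\alpha_l=-\p(t_l)$ for some $t_l=lr+o(1)$. Let $F_0$ be $-\widehat K$ clipped to $[\alpha_1,\alpha_4]$. Extend it by $\alpha_1$ when $d_0(z,z')<r/2$, and by $\alpha_4$ when $d_0(z,z')>5r$. If $g_0$ denotes $-\p$ clipped in the same way, then $F_0(x,y)=g_0(\D xy)+O(\eta)$ on all of $\mathcal N^2$. It follows that
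\[
F(x,y):=\max\{F_0(y,y'):\ F_0(x,y')\le\alpha_2\}=g_0(t_2+\D xy)+O(\eta).
\]
The upper bound here is the triangle inequality. For the lower bound, take $y'=x$ if $\D xy\ge t_4$. Otherwise prolong the geodesic from $y$ through $x$ by $t_2-C\eta$, and take the grid point nearest to its end. The function $g_0(t_2+\cdot)$ has slopes in $[1/A,A]$ on $[0,r]$, so Lemma~\ref{lem:ruler} gives $d_1$.

\step{3. The link}
Take two more fresh blocks. Given $t$ and centers $z,z'$, let $S$ be the union of the cubes of side $\eta$ centered at those $(a,a')$ with $|d_1((z,a),(z',a'))-t|\le\eta/\theta$. Every pair of points with $\big|\D xy-t\big|\le\eta$ is mapped into one of these sets by its pair of charts. By Lemma~\ref{lem:shell}, the largest of the sets has volume at least $c\theta^{2d}\eta\ge\eta n^{-1/8}$. Put $\hat\p(t):=\Av(S)$ for this set, and apply Lemma~\ref{lem:av}.
\end{proof}

\section{Extending the estimates to all pairs}\label{sec:all}

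We have used at most $10m=o(n)$ vertices. Let $\mathbf V'$ be the set of the others. It suffices to estimate the distances within $\mathbf V'$. Indeed, we may run the whole procedure three times with disjoint sets of used vertices. Every pair avoids one of the three sets, and all three runs estimate the metric of diameter one. If $\p$ is known in the original units, inverting \eqref{eq:K} at one pair gives the original diameter up to $O(\eta)$, so we can also rescale to $R=1$.

For $v\in\mathbf V'$, let $z$ be the center nearest to $\pi(v)$ for $d_0$. Let $\hat x_v=(z,a)$ be the grid point with $a$ nearest to $\widehat\Psi_z(v)$. By \eqref{eq:cube} and \eqref{eq:reader},
\begin{equation}\label{eq:pilot}
\Pr\big(\D{X_v}{\hat x_v}>Ct\eta\big)\le e^{-\Lambda t}+n^{-\omega(1)}\qquad(t\ge1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Choose $\theta$ with $\theta\omega_n\to\infty$, and output $d_1(\hat x_v,\hat x_w)$. Here $e^{-\Lambda}=n^{-\omega(1)}$, so w.o.p.\ the error is at most $C\eta=C\eps/\theta=o(\omega_n\eps)$.
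\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Now $\eta=\theta^3\eps$ and $\Lambda=\theta^{15/2}\log n$. Put $\rho:=\theta^{-5}\eps\le\theta^{95}$. By \eqref{eq:pilot}, a union bound, and Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:two}
\max_{u\in\mathbf V'}\D{X_u}{\hat x_u}=o(\rho),\qquad\frac1n\sum_{u\in\mathbf V'}\D{X_u}{\hat x_u}^2\le\theta^4\eps^2 .
\end{equation}
No edge inside $\mathbf V'$ has been examined so far.

\step{1. The tournament}
Clip $\hat\p$ to $[0,1]$ and fix $v\in\mathbf V'$. For $u\in\mathbf V'\setminus\{v\}$ put $t_u:=d_1(\hat x_v,\hat x_u)$. Define an inner product and its norm by
\[
\langle f,g\rangle:=\frac1n\sum_{u:\ 2\theta\le t_u\le1-2\theta}\frac{f(u)g(u)}{\hat\sigma_u^2},\qquad
\hat\sigma_u^2:=\hat\p(t_u)(1-\s\hat\p(t_u))+\theta .
\]
The \emph{candidates} for $v$ are the grid points $x$ with $d_1(x,\hat x_v)\le\rho$. There are at most $C\theta^{-8d}$ of them. Put
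\[
Y(u):=Y_{vu},\qquad P_x(u):=\p(\D x{X_u}),\qquad\widehat P_x(u):=\hat\p(d_1(x,\hat x_u)).
\]
A candidate $x$ is \emph{eliminated} by a candidate $x'$ if
\[
\|\widehat P_{x'}-\widehat P_x\|\ge(1+\theta)\sqrt8\,\eps\qquad\text{and}\qquad\|Y-\widehat P_{x'}\|\le\|Y-\widehat P_x\| .
\]
Let $\mathcal C_v$ be the set of candidates that are not eliminated. The output $\hat d(v,w)$ is the midpoint of the smallest and largest values of $d_1$ on $\mathcal C_v\times\mathcal C_w$.

For the indices $u$ in the inner product, all arguments of $\hat\p$ lie in $[\theta,1-\theta]$. Proposition~\ref{prop:calib} and \eqref{eq:two} give, for all candidates $x,x'$,
\begin{equation}\label{eq:plug}
\|\widehat P_x-P_x\|\le C\theta^{3/2}\eps,\qquad|\widehat P_x(u)-\widehat P_{x'}(u)|\le C\rho,\qquad\operatorname{Var}Y(u)\le\hat\sigma_u^2/\s .
\end{equation}
The variance is conditional on everything except the edges inside $\mathbf V'$. Its bound holds because $|\hat\p(t_u)-P_{vu}|\le C\rho=o(\theta)$.

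\step{2. The true position survives}
Let $x$ be the grid point nearest to $X_v$. It is a candidate, and $\|\widehat P_x-P_{X_v}\|\le C\theta^{3/2}\eps$. Suppose that $x'$ eliminates $x$, and write $f:=\widehat P_{x'}-\widehat P_x$. Then $\langle Y-\widehat P_x,f\rangle\ge\|f\|^2/2$, so
\[
\frac{\langle Y-P_{X_v},f\rangle}{\|f\|}\ge(1+\theta)\sqrt2\,\eps-C\theta^{3/2}\eps\ge(1+\theta/2)\sqrt2\,\eps .
\]
By \eqref{eq:plug}, the left side is a sum of independent centered variables of total variance at most $1/(\s n)$, each bounded by $C\rho/(\theta\eps\s n)$. Bernstein's inequality bounds the probability of this event by
\[
\exp\Big(-\frac{(1+\theta)\log n}{1+C\rho/\theta}\Big)\le n^{-1-\theta/2}.
\]
Since $\theta^{-8d}n^{-\theta/2}\to0$, we may take a union bound over $v$ and $x'$. So with probability $1-o(1)$, every $\mathcal C_v$ contains a point within $C\eta$ of $X_v$.

\step{3. The survivors are close}
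Let $x,x'\in\mathcal C_v$. Neither eliminates the other, so \eqref{eq:plug} gives
\begin{equation}\label{eq:close}
\|P_x-P_{x'}\|\le(\sqrt8+o(1))\eps .
\end{equation}
Fix $\gamma>0$. If $\D x{X_u}\in[3\theta,1-3\theta]$, then $u$ enters the inner product, and $\hat\sigma_u^2\le\sigma^2(\D x{X_u})+\gamma$. Hence
\[
\frac{\|P_x-P_{x'}\|^2}{\D x{x'}^2}\ge\frac1n\sum_{u\in\mathbf V'}\one\{\D x{X_u}\in[3\theta,1-3\theta]\}\,\frac{(P_x(u)-P_{x'}(u))^2}{\D x{x'}^2\,(\sigma^2(\D x{X_u})+\gamma)}-o(1).
\]
Given the history, the summands are i.i.d.\ and bounded by $A^2/\gamma$. By Hoeffding's inequality, the right side is w.o.p.\ within $o(1)$ of its mean for all pairs of grid points at positive distance. Removing the indicator changes the mean by $o(1)$, by Lemma~\ref{lem:shell}. Since $\D x{x'}\le C\rho\to0$, Lemma~\ref{lem:info} shows that the right side is at least $\min I_\gamma-o(1)$.

Let $\beta>\beta_*$, and choose $\gamma$ with $\sqrt{8/\min I_\gamma}<\beta$. By \eqref{eq:close}, every $\mathcal C_v$ has diameter at most $(\sqrt{8/\min I_\gamma}+o(1))\eps$. By Step~2,
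\[
\big|\hat d(v,w)-\D{X_v}{X_w}\big|\le\tfrac12(\diam\mathcal C_v+\diam\mathcal C_w)+C\eta\le\beta\eps .
\]
Every search in the algorithm ranges over a set of size $n^{C(d)}$, so the running time is polynomial.
\end{proof}

\section{The lower bound}\label{sec:lower}

Fix $0<\beta<\beta'<\beta_*$. Put $\delta:=\beta'\eps$, and define $\kappa>0$ by $\lambda_*\beta'^2/8=1-4\kappa$. Let $I(x_*,e_*)=\lambda_*$, and work in normal coordinates at $x_*$. For a small constant $\ell$, let $\Omega_\pm$ be the ball of radius $\ell^2$ about $\pm\ell e_*$. For $x\in\Omega_\pm$ put $x^0:=x$ and $x^1:=x\pm\delta e_*$. By the first variation formula,
\begin{equation}\label{eq:apart}
\D{x^1}{y^1}-\D{x^0}{y^0}\ge(2-C\ell)\delta\qquad(x\in\Omega_+,\ y\in\Omega_-).
\end{equation}

For probability vectors $P,P'$, the \emph{overlap} is $\sum\min\{P,P'\}$ and the Hellinger distance is given by $h^2=\sum(\sqrt P-\sqrt{P'})^2$. Under products, the overlap is supermultiplicative, $1-h^2/2$ is multiplicative, and $h^2$ is subadditive. By Cauchy--Schwarz, the overlap is at least $\frac12(1-h^2/2)^2$ and the total variation distance is at most $h$.

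Let $h_x(y)$ be the Hellinger distance between the Bernoulli laws with parameters $\s\p(\D{x^0}y)$ and $\s\p(\D{x^1}y)$.

\begin{lemma}[Overlap]\label{lem:overlap}
We have $\int h_x^2\,d\mu\le C\s\delta^2$. Moreover, let $\alpha>0$, let $\ell$ be small enough, and let $n$ be large. For $x\in\Omega_\pm$ and at most $n$ independent points $y_u$ of law $\mu$, the two laws
\[
\bigotimes_u\operatorname{Bernoulli}\big(\s\p(\D{x^i}{y_u})\big),\qquad i=0,1,
\]
have overlap at least $n^{-1+\kappa}$ with probability at least $1-\alpha$.
\end{lemma}

\begin{proof}
Fix a small $\gamma>0$. Call $y$ \emph{regular} if $\sigma^2(\D xy)\ge\gamma$.

\step{1. Irregular points}
Let $\iota:=\p'^2/(\p(1-\p))$. The curve $t\mapsto(\sqrt{\s\p(t)},\sqrt{1-\s\p(t)})$ is absolutely continuous, with squared speed at most $\s\iota(t)/4$. So $h_x^2(y)\le\s\delta\int\iota$, where the integral is over the interval between $\D{x^0}y$ and $\D{x^1}y$. By Lemma~\ref{lem:shell}, the points $y$ for which this interval contains a given $t$ have measure at most $C\delta t^{d-1}$. With \eqref{eq:finite}, this proves the first claim. It also gives
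\[
\int_{\text{irregular}}h_x^2\,d\mu\le C\s\delta^2\int_{\{\sigma^2\le2\gamma\}}\iota(t)\,t^{d-1}dt .
\]
The last integral tends to $0$ with $\gamma$, because $\p'=0$ almost everywhere on $\{\sigma^2=0\}$. For small $\gamma$, Markov's inequality shows that with probability at least $1-\alpha/2$, the sum of $h_x^2(y_u)$ over irregular points is at most $\frac\kappa2\log n$. Each term is $o(1)$, so these points have overlap at least $\frac12n^{-\kappa}$.

\step{2. Regular points}
For regular $y$, Taylor expansion gives
\[
\tfrac12h_x^2(y)=(1+o(1))\,\frac{\s\,(\p(\D{x^1}y)-\p(\D{x^0}y))^2}{8\sigma^2(\D xy)},\qquad\frac1{\sigma^2}\le\frac{1+\gamma}{\sigma^2+\gamma^2}.
\]
Apply Lemma~\ref{lem:info} with $\gamma^2$, the bound $I_{\gamma^2}(x_*,\pm e_*)\le\lambda_*$, and Hoeffding's inequality. If $\gamma$ and then $\ell$ are small, we obtain w.o.p.
\[
\mathcal A:=\prod_{y_u\text{ regular}}\big(1-\tfrac12h_x^2(y_u)\big)\ge n^{-1+3\kappa}.
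\]
Let $P,P'$ be the two product laws over the regular points. Put $L:=\log(P'/P)$, and let $\widetilde P:=\sqrt{PP'}/\mathcal A$, which is a product probability measure. By Jensen's inequality, the overlap equals
\[
\mathcal A\,\E_{\widetilde P}\,e^{-|L|/2}\ge\mathcal A\exp\big(-\tfrac12\E_{\widetilde P}|L|\big).
\]
Under $\widetilde P$, each summand of $L$ has variance $O(\s\delta^2)$. It has mean $O(\s\delta^3)$, because $\sqrt{1+t}\,\log(1+t)=t+O(t^3)$. Thus $\E_{\widetilde P}|L|=O(\delta\log n+\sqrt{\log n})=o(\log n)$. Multiplying the two overlaps proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
Fix $\alpha>0$ and an integer $K$, and take $\ell$ small.

\step{1. Hidden bits}
Fix a set $\mathbf S$ of $\lfloor n/\log^2n\rfloor$ vertices. The density of $\mu$ is bounded below, so for some $c_0=c_0(\ell)>0$ the positions in $\mathbf S$ can be generated as follows. A vertex $v$ is \emph{marked} $+$ or $-$, each with probability $c_0$. A marked vertex draws a uniform point $x_v\in\Omega_\pm$ and a fair bit $\xi_v$, and sets $X_v=x_v^{\xi_v}$. An unmarked vertex draws its position from the remainder of $\mu$.

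Reveal the marks, the points $x_v$, and the positions of all vertices that are not marked. For marked $v$, let $o_v$ be the overlap of the two possible laws of its edges to $[n]\setminus\mathbf S$. Call $v$ \emph{good} if
\[
o_v\ge n^{-1+\kappa}\qquad\text{and}\qquad\sum_{u\in\mathbf S\setminus\{v\}}\max h_{x_v}^2(X_u)\le(\log n)^{-1/2}.
\]
The maximum is over the at most two values of $X_u$ that remain possible. The sum has expectation at most $C|\mathbf S|\s\delta^2\le C/\log n$. By Lemma~\ref{lem:overlap}, a marked vertex is therefore good with probability at least $1-2\alpha$. By Markov's inequality, with probability at least $1-8\alpha-o(1)$ there are at least $c_0|\mathbf S|/3$ good vertices of each sign. With probability $1-o(1)$ there are also two vertices outside $\mathbf S$ at distance at least $1/2$.

\step{2. Erasing the evidence}
We generate the edges from a marked $v$ to $[n]\setminus\mathbf S$ in two stages. With probability $o_v$, independently of the bits, we call $v$ \emph{erased} and draw these edges from the normalized minimum of the two laws. Otherwise we draw them from the remainder of the law given by $\xi_v$.

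Since $|\mathbf S|n^{-1+\kappa}\to\infty$, with probability $1-o(1)$ there are $K$ good erased vertices of each sign. Let $v_1,\dots,v_K$ and $w_1,\dots,w_K$ be the first such vertices of signs $+$ and $-$. Condition on the erasures, on all other bits, and on all edges not inside $\mathbf S$. The remaining $2K$ bits are still uniform. For any two values of them, the laws of the edges inside $\mathbf S$ are at Hellinger distance at most $2K(\log n)^{-1/4}$. So, up to $o(1)$ in total variation, $\hat d$ is independent of these bits.

\step{3. Counting}
Fix a value of $\hat d$. Suppose $\Err(\hat d)<\beta\eps$ for two values of the bits, with dilations $R$ and $R'$. The distant pair outside $\mathbf S$ shows that $R/R'=1+O(\eps)$. Since $\D{X_{v_i}}{X_{w_i}}\le C\ell$, the two values of this distance differ by at most $(2\beta+C\ell)\eps$. For small $\ell$ this is less than the right side of \eqref{eq:apart}.

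So for each $i$, the successful values of the bits cannot include both $(\xi_{v_i},\xi_{w_i})=(0,0)$ and $(\xi_{v_i},\xi_{w_i})=(1,1)$. At most $3^K$ of the $4^K$ values are successful, and
\[
\Pr\big(\Err(\hat d)<\beta\eps\big)\le8\alpha+(3/4)^K+o(1).
\]
As $\alpha$ and $K$ were arbitrary, the proof is complete.
\end{proof}

\begin{rem}[Gaussian noise]\label{rem:gauss}
Theorem~\ref{thm:main} also holds when $\widetilde Z_{uv}$ is Gaussian with a known variance $\sigma_0^2>0$, with $\sigma^2\equiv\sigma_0^2$ and without \eqref{eq:finite}. In this case $B_{uv}$ is observed. In the tournament, do not clip $\hat\p$, and use $\hat\sigma_u^2=\sigma_0^2+\theta$ and $Y(u)=\hat\p(t_u)+B_{vu}(Z_{vu}-\hat\p(t_u))/\s$. Then \eqref{eq:plug} holds, and Step~2 follows from the moment form of Bernstein's inequality. In Lemma~\ref{lem:overlap} all points are regular. A difference $a$ of means gives $h^2/2=\s(1-e^{-a^2/(8\sigma_0^2)})$, and under $\widetilde P$ the summands of $L$ are centered with variance $O(\s\delta^2)$. The rest is unchanged.
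\end{rem}

\appendix

\section{Geometric estimates}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:shell}]
The upper bound follows from polar coordinates, since the Jacobian of $\exp_x$ is bounded on the unit ball.

For the lower bound, take $x_0,y_0$ with $\D{x_0}{y_0}=1$, and let $x\in B(x_0,\theta/4)$. Let $f(y)$ be $\D xy$ clipped to $[t-\eta,t+\eta]$. Then $f=t-\eta$ on $B(x,\theta/4)$ and $f=t+\eta$ on $B(y_0,\theta/4)$. The $L^1$ Poincar\'e inequality on $M$ gives
\[
\vol\big\{y:\big|\D xy-t\big|\le\eta\big\}\ge\int|\nabla f|\ge c\min_a\int|f-a|\ge c\eta\theta^d .
\]
Integrate over $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Choose $i$ to maximize $|\partial_iD(\zeta)|$. If $D-t$ has no zero in the cube, then (i) holds with $q=1$ or $q=-1$. Otherwise apply the implicit function theorem. In a box about $\zeta$ whose size depends only on $B$ and $d$, the set $\{D=t\}$ is a graph $\xi_i=f(\xi_{-i})$ with $\|f\|_{C^k}\le C(B,d)$, and $\{D\le t\}$ is one side of it. Take the Taylor polynomial of $f$ at $0$ and round its coefficients to $n^{-2}\mathbb Z$. The result is within $O(H^k+n^{-2})=o(1/n)$ of $f$ for $|\xi_{-i}|_\infty\le H$. Adjusting its sign and constant term gives (i). Taking $t=D(\zeta)$, so that $f(0)=0$, gives (ii).
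\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ruler}]
For a pair $e=(x,y)\in\mathcal N^2$ write $|e|:=\D xy$. Fix $x_0\in\mathcal N$, and choose $e_*$ with $F(e_*)-F(x_0,x_0)$ nearest to $r/(10A)$. Then $r/(20A^2)\le|e_*|\le r/8$. Now reset $F$ to $-\infty$ on the diagonal. From here on we use only the implication
\[
|e|\le r/2\ \text{ and }\ |e'|>|e|+2A\delta\quad\Longrightarrow\quad F(e')>F(e).
\]

\step{1. Doubling and subtracting}
Let $F(e)\le F(e_*)$. Among triples with $F(x,y),F(y,z)\le F(e)$, let $f=(x,z)$ maximize $F$. Then $|f|=2|e|+O(\delta)$. The upper bound is the triangle inequality. The lower bound comes from three points of $\mathcal N$ near a minimizing geodesic.

If $F(f)\ge F(e_*)$, let $f'=(x,z)$ minimize $F$ among triples with $F(x,y)\ge F(f)$ and $F(y,z)\le F(e_*)$. In the same way, $|f'|=|f|-|e_*|+O(\delta)$.

\step{2. Binary digits}
Start from $e_0=e$, and form $f$ from $e_{j-1}$. If $F(f)<F(e_*)$, put $c_j=0$ and $e_j=f$. Otherwise put $c_j=1$, and let $e_j$ be whichever of $f'$ and $e_*$ has the smaller value of $F$. In both cases
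\[
F(e_j)\le F(e_*),\qquad|e_j|=2|e_{j-1}|-c_j|e_*|+O(\delta).
\]
Multiply the second relation by $2^{-j}$ and sum. The errors form a geometric series, so
\[
\sum_{j\le\log_2n}c_j2^{-j}=|e|/|e_*|+O(\delta).
\]

\step{3. Long distances}
Given $x,y$, minimize the sum of these estimates over paths with at most $50A^2/r$ steps, each step satisfying $F(e)\le F(e_*)$. The result is $\D xy/|e_*|+O(\delta)$. The lower bound is the triangle inequality. For the upper bound, divide a minimizing geodesic into pieces of length at most $|e_*|/2$. The largest of these values is $1/|e_*|+O(\delta)$, since $\diam M=1$. Dividing by it gives the required estimates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
First replace $\p$ in the numerators by a $C^1$ function. Let $(x_j,e_j,\delta_j)\to(x,e,0)$. For $y\ne x$ outside the cut locus of $x$, the distance is smooth near $(x,y)$. The difference quotient and the directional derivative at $(x_j,e_j)$ therefore converge boundedly to the same limit for almost every $y$. Dominated convergence and compactness give uniform convergence in this case.

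For any Lipschitz $g$, Cauchy--Schwarz and Lemma~\ref{lem:shell} give
\[
\frac1{\delta^2}\int\big(g(\D{x'}y)-g(\D xy)\big)^2d\mu(y)+\int g'(\D xy)^2d\mu(y)\le C\|g'\|_{L^2[0,1]}^2 .
\]
Approximating $\p'$ in $L^2$ by continuous functions proves the uniform convergence for $\p$. The function $I_\gamma$ is continuous, being a uniform limit of continuous functions.

By monotone convergence, $I_\gamma\uparrow I$. Let $\lambda:=\lim_{\gamma\downarrow0}\min I_\gamma\le\lambda_*$. The sets $\{I_\gamma\le\lambda\}$ are nonempty, compact, and nested. At a common point $I\le\lambda$, so $\lambda=\lambda_*$ and the infimum is attained. It is positive because $|\p'|\ge1/A$ near $0$ and the density of $\mu$ is bounded below.
\end{proof}

\end{document}
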